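# Paying for the Curvature: The Sharp Price of Excess Risk Evaluation under Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small a valid upper bound on the fixed-design excess risk of empirical risk minimization (ERM) can be when the loss is $\alpha$-strongly convex and $\beta$-smooth. Doubly wild refitting (Hu and Simchi-Levi, 2025b) handles such losses at the cost of powers of $\kappa=\beta/\alpha$. We determine the optimal cost. Over convex classes of leverage at most $\lambda\le1/2$, the best possible bound exceeds the expected optimism by a worst-case factor of order $(1+\kappa\lambda)^2$. If the evaluator correctly guesses the label distribution but must stay valid under the others, the factor is of order $1+\kappa\lambda$. The lower bounds allow full knowledge of the class and unlimited refitting. We also find, for every loss, the exact factor by which an evaluator who knows the true predictor may have to overstate the risk. It is $1$ only for Bregman losses, and it is $\beta/\alpha$ for every loss that depends only on the residual.

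## 1 Introduction

Wild refitting evaluates an opaque predictor by retraining it on perturbed labels. Wainwright (2025) introduced it for the squared loss. Hu and Simchi-Levi (2025b) extended it to general convex losses by perturbing the derivative of the loss.

The extension has a cost. Their risk bound carries the multiplier $\kappa=\beta/\alpha$, and their localization radius can lose a second factor $\kappa$. This matters for common losses: in expectile regression at level $0.99$, $\kappa^2$ is nearly $10^4$. A finer analysis, a better pilot predictor or additional refits might be expected to remove these factors. We therefore ask:

> *How much of the dependence on the condition number can any evaluation method avoid?*

In this paper, we answer the question up to universal constants. The optimal factor is $(1+\kappa\lambda)^2$, where $\lambda$ is the leverage of the class. At constant leverage, both powers of $\kappa$ are necessary. Both disappear when $\lambda\lesssim1/\kappa$, which for a balanced $d$-dimensional linear model means $n\gtrsim\kappa d$.

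The obstruction is absent for the squared loss. Under a general loss, the cost of an error at a design point depends on the expected curvature there, and one label does not reveal that curvature. Our main construction gives two populations of regression problems that generate exactly the same data law, although their risks differ by a factor of order at least $(\kappa\lambda)^2$.

## 2 Related Works

Two streams of research are relevant: evaluation by refitting, and the limits of inference under heterogeneous noise.

The closest work is Hu and Simchi-Levi (2025b), whose loss assumptions we adopt. Other wild refitting guarantees cover the squared loss (Wainwright, 2025), Bregman losses (Hu and Simchi-Levi, 2025a) and refits on subsamples (Hu and Simchi-Levi, 2026). These are upper bounds, and we know of no earlier lower bound in terms of $\kappa$. Our benchmark is the expected optimism of Efron (2004). Our matching procedure combines cross-validation with the replace-one stability argument of Bousquet and Elisseeff (2002).

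For linear least squares, the noise variances, and hence the risk, can be estimated without bias under leverage conditions (Rao, 1970; Kline, Saggio and Sølvsten, 2020). We show that for other losses the risk need not even be identifiable. Hiding heterogeneity in an i.i.d. mixture is a known device in distribution-free inference (Barber, 2020), and Theorems 3 and 4 use it. Theorem 2 uses the classical method of two priors with a new construction. Its last step is the signed representation of exchangeable laws (Kerns and Székely, 2006). Luo and Barber (2024) prove limits on evaluating an unknown algorithm, whereas here the algorithm is known.

**Paper Structure:** Section 3 defines the model and the price of evaluation. Section 4 presents the hard instances and the matching algorithm. Section 5 states the results. Proofs are in the appendices.

**Notations:** We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. The norm $\|\cdot\|$ is Euclidean, $f_S$ is the restriction of a vector to $S$, and $\Delta_u$ is the point mass at $u$. The symbol $\asymp$ hides universal constants. We write $\ell'$ for the derivative of $\ell(z,y)$ in $z$, and
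$$D_y(v,u)=\ell(v,y)-\ell(u,y)-\ell'(u,y)(v-u).$$

## 3 Model: Certifying ERM with Convex Losses

We identify a predictor with its values at the $n$ design points. Risks are sums, so dividing by $n$ gives the usual normalization. The class $\mathcal F\subseteq\mathbb R^n$ is closed and convex, and the labels have a product law $P=P_1\otimes\cdots\otimes P_n$. Define
$$F(f)=\sum_i\ell(f_i,y_i),\qquad \hat f=\arg\min_{f\in\mathcal F}F(f),\qquad f_i^*=\arg\min_z\mathbb E\,\ell(z,y_i).$$

**Assumption 1.** The loss is nonnegative, $\alpha$-strongly convex and $\beta$-smooth in $z$. The map $y\mapsto\ell'(z,y)$ is continuous and nonincreasing, and tends to $\mp\infty$ as $y\to\pm\infty$.

**Assumption 2.** Expected losses are finite and $f^*\in\mathcal F$. For every $f\in\mathcal F$ and every $i$, the variable $\ell'(f_i,y_i)-\mathbb E\ell'(f_i,y_i)$ is $\sigma^2$-sub-Gaussian.

Let $\mathcal P_\sigma$ be the set of such laws. Hu and Simchi-Levi (2025b) assume sub-Gaussianity only at $f^*$, so our lower bounds also hold in their model. For a residual loss $\phi(z-y)$ and labels in an interval of length $r$, Hoeffding's lemma gives $\sigma=\beta r/2$.

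Put $L(f)=F(f)-F(f^*)$. For fixed $f$, the excess risk is $\mathcal E_P(f)=\mathbb E_PL(f)$. The *expected optimism* is the expected gap between test and training loss:
$$\Omega_P=\mathbb E_P\big[\mathcal E_P(\hat f)-L(\hat f)\big].$$
We write $F_S,L_S,\mathcal E_S,\Omega_S$ for the corresponding sums over $i\in S$. Wild refitting targets the linearized optimism $\mathrm{Opt}^*=-\sum_i\ell'(f_i^*,y_i)(\hat f_i-f_i^*)$, signed here to be nonnegative. For Bregman losses its mean is $\Omega_P$.

**Proposition 1.** We have $\mathcal E_P(f)=\sum_i\mathbb E D_{y_i}(f_i,f_i^*)$ and $\mathbb E\,\mathcal E_P(\hat f)\le\Omega_P$. Moreover, $\sqrt{\mathcal E_S}$ is $\sqrt{\beta/2}$-Lipschitz in $f_S$. In particular,
$$\mathcal E_S(f)\le2\mathcal E_S(g)+\beta\|(f-g)_S\|^2.\tag{1}$$

Fix $\delta\in(0,1/2]$. A *certificate* is a nonnegative, possibly randomized function $U$ of the labels. It may depend arbitrarily on $\ell$, $\mathcal F$ and $\sigma$. It is *valid* if
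$$P\big(U\ge\mathcal E_P(\hat f)\big)\ge1-\delta\qquad\text{for all }P\in\mathcal P_\sigma.$$
It is *valid given $f^*$* if this is required only of laws with one specified $f^*$. Such a certificate may use a perfect pilot, the empirical excess risk and the pilot error terms of wild refitting.

**Definition 1.** The *price* $\mathsf C(\kappa,\lambda)$ is the infimum of all $C$ with the following property. For every loss with $\beta/\alpha\le\kappa$ and every $\sigma$, there is a finite $b$, independent of $n$ and $\mathcal F$, such that every class of leverage at most $\lambda$ has a valid certificate satisfying
$$\mathbb E_PU\le C\,\Omega_P+b\qquad\text{for all }P\in\mathcal P_\sigma.$$
The *instance-wise price* $\mathsf C_0(\kappa,\lambda)$ is defined in the same way, except that a different valid certificate may be chosen for each $P$.

Here the *leverage* of $\mathcal F$ is $\max_iH_{ii}$, where $H$ is the orthogonal projection onto the span of $\mathcal F-\mathcal F$. The constant $b$ allows for a deviation term of parametric order.

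## 4 Reflected Models and Corrected Refitting

**Hard Instance Construction:** Consider the expectile loss of Newey and Powell (1987),
$$\ell(z,y)=\tfrac12(z-y)^2+\tfrac{\kappa-1}2(y-z)_+^2.\tag{2}$$
A *cell* is a set of $m$ distinct design points on which a constant is fitted. A *cell model* is a finitely supported product law on $\mathbb R^m$ whose marginals have the same population minimizer.

With i.i.d. Bernoulli$(1/m)$ labels and $\kappa\gg m$, the population minimizer is near $1$. With constant probability all labels are zero, and the fit then has excess risk of order $\kappa$.

Every label vector $u\in\mathbb R^m$ also has a harmless explanation. Declare $\theta=\max_ju_j$ to be the truth, and balance each label by a rare reflected one:
$$p=\frac1{8m},\quad s=\frac{8m}\kappa,\quad u_j^+=\theta+s(\theta-u_j),\quad \Pi_u=\bigotimes_{j=1}^m\frac{\Delta_{u_j}+p\Delta_{u_j^+}}{1+p}.\tag{3}$$
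This model usually outputs $u$, and its optimism is small. Its other outputs can be explained by reflecting again. An alternating sum of these explanations, closed off after finitely many steps, matches the data law exactly.

**Proposition 2.** Let $m\ge2$ and $\kappa\ge8m$. For the loss (2), there are finitely supported priors $\pi_0,\pi_1$ on cell models that induce the same law of the labels and satisfy
$$\mathbb E_{P\sim\pi_0}\max\{\Omega_P,\mathbb E_P\mathrm{Opt}^*\}\le\frac{91m^2}\kappa,\qquad \mathbb E_{P\sim\pi_1}\mathbb E_P\,\mathcal E_P(\hat f)\ge\frac{2\kappa}{21}.$$

**Model Refitting:** Cross-validation controls the risk of held-out predictions. To reach the fitted values, we add a charge for the distance between the two.

**Algorithm 1: Corrected Refitting.**

1. Fit $\hat f$. Choose a partition $S_1,\dots,S_K$ of $[n]$ independently of the labels.
2. For each $k$, compute a refit $f^{(k)}\in\mathcal F$ by one of two schemes.
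   - *Scheme D:* delete the observations in $S_k$.
   - *Scheme R:* replace their labels by fresh draws from a guessed product law $\tilde P$.
3. Set $c_i=f_i^{(k)}$ for $i\in S_k$, and output
$$U=4\big[F(c)-F(\hat f)\big]_++\beta\|c-\hat f\|^2+\frac{8K\sigma^2}\alpha\log\frac1\delta.$$

## 5 Statistical Limits and Guarantees

**Theorem 1.** For all $\kappa\ge1$ and $0<\lambda\le1/2$,
$$\mathsf C(\kappa,\lambda)\asymp(1+\kappa\lambda)^2,\qquad \mathsf C_0(\kappa,\lambda)\asymp1+\kappa\lambda.$$

Thus one factor $1+\kappa\lambda$ is the cost of validity, and the other is the cost of adapting to the unknown law. The theorem follows from Theorems 2, 3 and 5.

### 5.1 Lower Bounds in Fixed Design

Because Proposition 2 matches the laws exactly, observing more cells does not help.

**Theorem 2.** Fix $m\ge2$ and $\kappa\ge8m$, and use the loss (2). Let $\mathcal F$ consist of the vectors that are constant on each of $d$ cells of size $m$, so that the leverage is $1/m$. There is $\sigma=\sigma(\kappa,m)$ such that, for every valid $U$, some $P\in\mathcal P_\sigma$ satisfies
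$$\max\{\Omega_P,\mathbb E_P\mathrm{Opt}^*\}\le\frac{100m^2d}\kappa,\qquad P\Big(U\ge\frac{\kappa d}{11}\Big)\ge1-\delta-o(1).$$
Here $o(1)\to0$ as $d\to\infty$, uniformly in $U$.

The next bound holds for every large design, under symmetric i.i.d. noise, with $f^*$ known. It uses the squared error plus the squared insensitive loss of support vector regression:
$$\ell(z,y)=\tfrac12(z-y)^2+\tfrac{\kappa-1}2(|z-y|-1)_+^2.\tag{4}$$

**Theorem 3.** Use the loss (4) and $\sigma=\kappa$. Take any sequence of linear classes of dimension $d\to\infty$, with $\kappa^4=o(d)$. Put $\bar\lambda=\sum_iH_{ii}^2/d$, which is at least $d/n$. Under $P$, let the labels be i.i.d., equal to $1$ and to $-1$ with probability $1/(2\sqrt d)$ each, and zero otherwise.

Then $\Omega_P/\sqrt d\to1$, and $\mathcal E_P(\hat f)/\sqrt d\to1/2$ in probability. For every fixed $\epsilon>0$, every certificate valid given $f^*=0$ satisfies
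$$P\Big(U\ge(1-\epsilon)\Big(1+\frac{\kappa-1}2\bar\lambda\Big)\mathcal E_P(\hat f)\Big)\ge1-\delta-o(1).$$

Without a leverage restriction, we obtain an exact constant for each loss. Define
$$\kappa_\ell=\sup_{u\ne v}\ \sup_{y,y'}\frac{D_y(v,u)}{D_{y'}(v,u)}\le\frac\beta\alpha.$$

**Theorem 4.** Let $\ell$ satisfy Assumption 1.

(a) Given $f^*$, there is a certificate with $\mathcal E_P(\hat f)\le U\le\kappa_\ell\,\mathcal E_P(\hat f)$ surely.

(b) For every $C<\kappa_\ell$, there are $\sigma$, classes $\mathcal F_n$ and an i.i.d. label law with the following properties. The risk $\mathcal E_P(\hat f)/n$ has a positive limit in probability, and every certificate valid given $f^*$ satisfies
$$P\big(U\ge C\,\mathcal E_P(\hat f)\big)\ge1-\delta-o(1).$$

(c) We have $\kappa_\ell=1$ exactly when $\ell$ has the Bregman form $A(z)+zT(y)+h(y)$. If $\ell(z,y)=\phi(z-y)$ and $\alpha,\beta$ are its best constants, then $\kappa_\ell=\beta/\alpha$.

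### 5.2 Matching Upper Bounds

**Theorem 5.** Under Assumptions 1 and 2, Algorithm 1 is valid for every partition and every guess $\tilde P$. Put $b=8K\sigma^2\alpha^{-1}\log(e/\delta)$ and $\kappa=\beta/\alpha$.

(a) In Scheme D, suppose that $\|v_{S_k}\|^2\le\eta\|v\|^2$ for all $k$ and all $v\in\mathcal F-\mathcal F$, where $0<\eta<1$. With $\gamma=\kappa\eta/(1-\eta)$, every $P\in\mathcal P_\sigma$ satisfies
$$\mathbb E_PU\le\big(8+160\gamma(1+\gamma)\big)\Omega_P+b.$$

(b) In Scheme R, assign the indices independently and uniformly to $K\ge2$ folds. If $\tilde P=P$, then
$$\mathbb E_PU\le4\Big(1+\kappa\lambda+\frac\kappa{K-1}\Big)\Omega_P+b,$$
where $\lambda$ is the leverage of $\mathcal F$.

Lemma 3 supplies partitions with $\eta\le(K^{-1/2}+\lambda^{1/2})^2$. It also shows that random folds, which need no knowledge of the class, achieve $\eta\lesssim1/K+\lambda\log(nK)$ with high probability.

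For comparison, consider doubly wild refitting on a linear class with a perfect pilot. Let $G=\|H(\varepsilon_i\ell'(f_i^*,y_i))_i\|$, where the $\varepsilon_i$ are random signs. Its two wild complexities are $W(r)=T(r)=rG$. Its radius equation $r^2=\frac2\alpha(W(2r)+T(2r))$ then gives the leading term
$$\kappa\big(W(2r)+T(2r)\big)=32\kappa G^2/\alpha.$$
If the loss has curvature $\beta$ on the range of the labels and fits, this has mean $32\kappa^2\Omega_P$ at any leverage. With $K\asymp\kappa$ folds, Theorem 5 replaces this factor by a constant when $\kappa\lambda\lesssim1$.

## 6 Discussion

The dependence of doubly wild refitting on the condition number can be reduced to $(1+\kappa\lambda)^2$, and no method can do better in the worst case. Theorem 4 also explains why Bregman losses are easier to evaluate. They are the only losses under Assumption 1 for which $\hat f$ and $f^*$ always determine the excess risk.

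Our upper bounds assume a well-specified class and sub-Gaussian derivatives throughout the class. They also use order $\kappa$ refits, and the optimal partition in Scheme D depends on $H$. We have not tried to minimize the number of refits. It would also be useful to have an analogue of Theorem 1 for penalized ERM, with an effective leverage in place of $\lambda$.

## A Useful Mathematical Tools

**Lemma 1 (Mixtures).** Draw a model $\Theta$ from a finitely supported prior, and then draw $y\sim\Theta$. If $U$ has coverage at least $1-\delta$ under each possible model, then $\Pr(U\ge\mathcal E_\Theta(\hat f))\ge1-\delta$. The law of $(y,U)$ depends only on the marginal law of $y$.

*Proof.* Average the coverage inequality over the prior. The conditional law of $U$ given $y$ does not depend on $\Theta$. ∎

**Lemma 2 (Signed de Finetti representation).** Every finitely supported exchangeable law on $[0,R]^m$ is a finite signed combination of finitely supported i.i.d. laws on $[0,R]^m$, with total absolute weight at most $(2e)^m$.

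*Proof.* Such a law is a mixture of symmetrized point masses. Inclusion–exclusion gives
$$\frac1{m!}\sum_{\tau}\bigotimes_j\Delta_{u_{\tau(j)}}=\frac1{m!}\sum_{\emptyset\ne I\subseteq[m]}(-1)^{m-|I|}\Big(\sum_{j\in I}\Delta_{u_j}\Big)^{\otimes m},$$
where $\tau$ ranges over permutations. The total absolute weight is at most $2^mm^m/m!\le(2e)^m$. ∎

**Lemma 3 (Partitions).** Let $H$ be an orthogonal projection on $\mathbb R^n$ with all $H_{ii}\le\lambda$. For a partition into $K$ sets, let $\eta$ be the maximum of $\|v_{S_k}\|^2$ over $k$ and over unit vectors $v$ in the range of $H$.

(a) Some partition has $\eta\le(K^{-1/2}+\lambda^{1/2})^2$.

(b) Independent uniform assignment gives $\eta\le e^2/K+\lambda\log(nK/\epsilon)$ with probability at least $1-\epsilon$.

Part (a) is Corollary 1.5 of Marcus, Spielman and Srivastava (2015), applied to the columns of $H$. Part (b) follows from the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). With a union bound over folds, it gives $\Pr(\eta\ge x)\le nK(e/(Kx))^{x/\lambda}$ for $x\ge1/K$.

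## B Proofs in Section 3

**Proof of Proposition 1.** The first identity follows from $\mathbb E\ell'(f_i^*,y_i)=0$. Since $f^*\in\mathcal F$, we have $L(\hat f)\le0$, and hence $\mathbb E\mathcal E_P(\hat f)\le\Omega_P$. The same inequality gives $\|\hat f-f^*\|\le2\|\nabla F(f^*)\|/\alpha$, so these expectations are finite.

The function $\mathcal E_S$ is nonnegative and $\beta$-smooth, so $\|\nabla\mathcal E_S\|^2\le2\beta\mathcal E_S$. Therefore $\sqrt{\mathcal E_S+\epsilon}$ is $\sqrt{\beta/2}$-Lipschitz. Letting $\epsilon\to0$ proves the Lipschitz claim, and squaring gives (1). ∎

## C Proofs in Section 4

**Proof of Proposition 2.** For a cell model $P$, let $\theta$ be its population minimizer and $\hat\theta$ the fitted constant. Write $\omega(P)=\max\{\Omega_P,\mathbb E_P\mathrm{Opt}^*\}$. Expressing loss differences as integrals of $\ell'$ gives
$$\omega(P)\le\mathbb E\Big[|\hat\theta-\theta|\sum_j\sup_z\big|\ell'(z,y_j)-\mathbb E\ell'(z,y_j)\big|\Big],\tag{5}$$
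where $z$ ranges between $\theta$ and $\hat\theta$.

*Step 1: reflected models have small optimism.* Let $u\in[0,r]^m$ and $\theta=\max_ju_j$. Since $p\kappa s=1$,
$$\ell'(\theta,u_j)+p\,\ell'(\theta,u_j^+)=(\theta-u_j)(1-p\kappa s)=0.$$
Thus $\Pi_u$ is a cell model with minimizer $\theta$.

All its labels lie in $[\theta-r,\theta+sr]$, so $\hat\theta\le\theta+sr$. One label equals $\theta$ surely. At $z=\theta-sr$, that label contributes $-\kappa sr=-8mr$ to the empirical derivative, and every other label contributes at most $r$. Hence $|\hat\theta-\theta|\le sr$.

For $|z-\theta|\le sr$,
$$0\le\ell'(z,u_j)-\ell'(z,u_j^+)\le(1+s)r+2(\kappa-1)sr\le17mr.$$
The indicator of choosing $u_j^+$ has mean absolute deviation at most $2p$. By (5),
$$\omega(\Pi_u)\le sr\cdot m\cdot2p\cdot17mr=34m^2r^2/\kappa.\tag{6}$$

*Step 2: an alternating expansion.* Expanding the product in (3) gives
$$(1+a)\Pi_u=\Delta_u+aT_u,\qquad a=(1+p)^m-1\le e^{1/8}-1<\tfrac17,$$
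where $T_u$ is a finitely supported probability law. Since $s\le1$, it is supported on $[0,2r]^m$.

Let $\mu_0$ be the i.i.d. Bernoulli$(1/m)$ law, and define
$$\mu_{k+1}=\sum_u\mu_k(u)T_u,\qquad M_k=\sum_u\mu_k(u)\Pi_u.$$
Each $\mu_k$ is finitely supported on $[0,2^k]^m$. It is exchangeable, because (3) commutes with permutations. The identities $(1+a)M_k=\mu_k+a\mu_{k+1}$ telescope to
$$\mu_0=(1+a)\sum_{k=0}^{N-1}(-a)^kM_k+(-a)^N\mu_N.\tag{7}$$

*Step 3: terminating exactly.* Apply Lemma 2 to $\mu_N$. Every resulting i.i.d. law is a cell model. Its labels lie in $[0,2^N]$, so (5) bounds its $\omega$ by $m\kappa4^N$.

Thus (7) becomes a finite signed combination $\mu_0=\sum_tc_tP^{(t)}$ of cell models. By (6),
$$\sum_t|c_t|\le\frac{1+a}{1-a}+(2e)^ma^N,$$
$$\sum_t|c_t|\,\omega(P^{(t)})\le\frac{1+a}{1-4a}\cdot\frac{34m^2}\kappa+(2e)^mm\kappa(4a)^N.$$
Since $a<1/7$, we can fix $N$ so that these sums are at most $4/3$ and $91m^2/\kappa$, respectively.

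*Step 4: the priors.* We have $\sum_tc_t=1$, so $w=\sum_{c_t>0}c_t$ lies in $[1,7/6]$. Moving the negative terms across gives
$$\frac1w\sum_{c_t>0}c_tP^{(t)}=\frac1w\Big(\mu_0+\sum_{c_t<0}|c_t|P^{(t)}\Big).$$
The left side defines $\pi_0$ and the right side defines $\pi_1$. They induce the same label law, and Step 3 gives the bound for $\pi_0$.

Under $\mu_0$, the population loss of the cell on $[0,1]$ is $\frac\kappa2(1-z)^2+\frac{m-1}2z^2$. Its excess at $z=0$ is
$$\frac{\kappa^2}{2(\kappa+m-1)}\ge\frac{4\kappa}9.$$
All labels vanish, and hence $\hat\theta=0$, with probability $(1-1/m)^m\ge1/4$. Since $\pi_1$ gives $\mu_0$ weight at least $6/7$, its mean excess risk is at least $2\kappa/21$. ∎

## D Proofs in Section 5

### D.1 Proofs in Subsection 5.1

**Proof of Theorem 2.** Draw the $d$ cell models independently, either all from $\pi_0$ or all from $\pi_1$. The two experiments have the same label law. Their labels lie in a bounded interval depending only on $(\kappa,m)$, so every resulting model belongs to one $\mathcal P_\sigma$.

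ERM, excess risk and optimism all decompose over cells. Under $\pi_1$, the law of large numbers gives excess risk at least $\kappa d/11$ with probability $1-o(1)$. By Lemma 1,
$$\Pr(U\ge\kappa d/11)\ge1-\delta-o(1)$$
in both experiments.

Under $\pi_0$, the sum of $\omega$ over the cells is at most $100m^2d/\kappa$ with prior probability $1-o(1)$. Averaging over the models in this event shows that one of them satisfies both claims. ∎

**Proof of Theorem 3.** Put $q=d^{-1/2}$, $g=Hy$ and $v_i=g_i-H_{ii}y_i$. Define
$$\rho=\frac\kappa2\sum_i\big[y_i^2v_i^2+(|v_i|-1)_+^2\big].$$

*Step 1: ERM is close to least squares.* Let $a_i=\sum_{j\ne i}H_{ij}^2\le H_{ii}\le1$. Then $\mathbb Ey_i^2v_i^2=q^2a_i$. Also,
$$(|v_i|-1)_+\le\tfrac12(v_i^2-1)_+\le\tfrac12\Big|v_i^2-\sum_{j\ne i}H_{ij}^2y_j^2\Big|.$$
The last expression has second moment at most $q^2a_i^2/2$. Hence $\mathbb E\rho\le\kappa q^2d=\kappa$, and $\kappa\,\mathbb E\rho=o(\sqrt d)$.

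Both $(|g_i-y_i|-1)_+$ and $(|g_i|-1)_+$ are at most $|v_i|$ when $y_i\ne0$. Both equal $(|v_i|-1)_+$ when $y_i=0$. For $f\in\mathcal F$,
$$L(f)=\tfrac12\|f-g\|^2-\tfrac12\|g\|^2+\tfrac{\kappa-1}2\sum_i(|f_i-y_i|-1)_+^2.$$
Comparing $\hat f$ with $g$ therefore yields
$$\|\hat f-g\|^2\le2\rho,\qquad 0\le L(\hat f)+\tfrac12\|g\|^2\le\rho.\tag{8}$$
By Proposition 1, replacing $g$ by $\hat f$ changes the square root of any excess risk by at most $\sqrt{\kappa\rho}$.

*Step 2: the actual risk.* A label that is surely zero, and a label uniform on $\{\pm1\}$, have the respective excess risk functions
$$e^0(z)=\tfrac12z^2+\tfrac{\kappa-1}2(|z|-1)_+^2,\qquad e^1(z)=\tfrac12z^2+\tfrac{\kappa-1}4\big[z^2+(|z|-2)_+^2\big].$$
Under $P$ the function is $(1-q)e^0+qe^1$. Thus
$$\tfrac12\|g\|^2\le\mathcal E_P(g)\le\tfrac12(1+\kappa q)\|g\|^2+\rho.$$
The variable $\|g\|^2=y^\top Hy$ has mean $\sqrt d$ and variance at most $qd+2q^2d\le3\sqrt d$. With Step 1, this gives $\mathcal E_P(\hat f)/\sqrt d\to1/2$ and $L(\hat f)/\sqrt d\to-1/2$ in $L^1$. Hence $\Omega_P/\sqrt d\to1$.

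*Step 3: the hidden risk.* Let $J=\{i:y_i\ne0\}$. Given $J$, the labels have a product law $P^J\in\mathcal P_\sigma$ with $f^*=0$. Its excess risk function is $e^1$ on $J$ and $e^0$ elsewhere, so
$$\mathcal E_{P^J}(g)\ge\tfrac12\|g\|^2+\tfrac{\kappa-1}4\|g_J\|^2.$$
Put $Z=\sum_iH_{ii}^2y_i^2$. Since $\kappa\|v_J\|^2\le2\rho$, the triangle inequality gives
$$\sqrt{\mathcal E_{P^J}(\hat f)}\ge\Big(\tfrac12\|g\|^2+\tfrac{\kappa-1}4Z\Big)^{1/2}-\sqrt{\rho/2}-\sqrt{\kappa\rho}.$$
We have $\mathbb EZ=\bar\lambda\sqrt d$ and $\operatorname{Var}Z\le\sqrt d$, so $\kappa|Z-\mathbb EZ|=o_P(\sqrt d)$. Consequently,
$$\mathcal E_{P^J}(\hat f)\ge(1-o_P(1))\,\frac{\sqrt d}2\Big(1+\frac{\kappa-1}2\bar\lambda\Big).$$
Lemma 1 with $\Theta=P^J$, together with Step 2, proves the claim. ∎

**Proof of Theorem 4.** (a) Take $U=\sum_i\sup_yD_y(\hat f_i,f_i^*)$ and apply Proposition 1.

(b) Choose $u\ne v$ and labels $y^+,y^-$ with $D_{y^+}(v,u)>CD_{y^-}(v,u)$. After replacing $\ell(z,y)$ by $\ell(-z,-y)$ if necessary, assume $u<v$.

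Fix a small $\epsilon>0$. We construct finitely supported laws $Q^-$ and $Q^+$ under which $\ell'(u,y)$ has mean zero.

- The law $Q^-$ has mass at least $1-\epsilon$ at $y^-$. By coercivity, a distant atom of small mass can cancel the mean derivative.
- The law $Q^+$ has mass $1-\epsilon$ at $y^+$. The rest is split between a very negative label and a very large label $y^\star$, so as to cancel the mean derivative.

By taking the last two labels far enough out, we ensure that $y^\star$ has positive mass under $Q^+$, is not an atom of $Q^-$, and satisfies
$$\ell'(v,y^\star)<\min\{0,\ell'(u,y)\}\quad\text{for every other atom }y\text{ of }Q^+\text{ or }Q^-.\tag{9}$$

Let the labels be i.i.d. from $Q=(1-\epsilon)Q^-+\epsilon Q^+$. Put $\nu=Q(\{y^\star\})$ and
$$\mathcal F_n=\Big\{f\in[u,v]^n:\ \sum_i(f_i-u)\le\nu n(v-u)\Big\}.$$
All products of $Q,Q^+,Q^-$ have $f^*=(u,\dots,u)$. They belong to one $\mathcal P_\sigma$, with $\sigma$ independent of $n$.

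Let $g_i=v$ if $y_i=y^\star$, and $g_i=u$ otherwise. Let $N$ count the labels equal to $y^\star$. We claim that
$$\|\hat f-g\|_1\le|N-\nu n|(v-u)=o_P(n).$$
If $\hat f_i=v$ at all such labels, this follows from the sum constraint. Otherwise, (9) and optimality force that constraint to be tight and force $\hat f_j=u$ at every other label. The claim follows in this case too.

Generate the labels by first choosing $Q^+$ or $Q^-$ at each point, and let $\Theta$ be the resulting product model. Every label $y^\star$ comes from $Q^+$. The coordinatewise risks are uniformly Lipschitz on $[u,v]$, so in probability
$$\frac{\mathcal E_P(\hat f)}n\to\nu\,\mathbb E_QD_y(v,u),\qquad \frac{\mathcal E_\Theta(\hat f)}n\to\nu\,\mathbb E_{Q^+}D_y(v,u).$$
Every $D_y(v,u)$ lies between $\alpha(v-u)^2/2$ and $\beta(v-u)^2/2$. Hence the second limit exceeds $C$ times the first when $\epsilon$ is small. Apply Lemma 1.

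(c) If $\kappa_\ell=1$, then $A(z)=D_y(z,0)$ does not depend on $y$, and $\ell(z,y)=A(z)+z\ell'(0,y)+\ell(0,y)$. The converse is immediate.

For a residual loss, $2D_y(u+h,u)/h^2\to\phi''(u-y)$ as $h\to0$, wherever this derivative exists. Since $\phi'$ is Lipschitz, the supremum and infimum of these derivatives are the best constants $\beta$ and $\alpha$. ∎

### D.2 Proofs in Subsection 5.2

**Proof of Theorem 5.** *Validity.* Condition on the partition and on all the randomness used to compute $f^{(k)}$. For $i\in S_k$, the variables $X_i=\ell(c_i,y_i)-\ell(f_i^*,y_i)$ are independent, with means $e_i\ge\frac\alpha2(c_i-f_i^*)^2$.

Write $X_i-e_i$ as an integral of centered derivatives. Assumption 2, convexity of $\mathcal F$ and Jensen's inequality show that it is sub-Gaussian with variance proxy $\sigma^2(c_i-f_i^*)^2\le2\sigma^2e_i/\alpha$. For $\tau=\alpha/(2\sigma^2)$, this gives $\mathbb E\exp(\tau(e_i/2-X_i))\le1$.

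Multiply within folds and apply Jensen's inequality across folds. With $Z=\frac12\mathcal E_P(c)-L(c)$, we obtain $\mathbb Ee^{\tau Z/K}\le1$. Thus $Z\le(K/\tau)\log(1/\delta)$ with probability at least $1-\delta$. By (1),
$$\mathcal E_P(\hat f)\le4L(c)+4Z+\beta\|c-\hat f\|^2.$$
Since $L(c)\le F(c)-F(\hat f)$, the certificate is valid.

We also have $F(c)-F(\hat f)\ge-Z$ and $\mathbb EZ_+\le K/\tau$. Moreover, $\mathbb EL(c)=\mathbb E\mathcal E_P(c)$. Therefore
$$\mathbb EU\le4\,\mathbb E\big[\mathcal E_P(c)-L(\hat f)\big]+\beta\,\mathbb E\|c-\hat f\|^2+b.\tag{10}$$

*Part (a).* Fix a fold $S$ and condition on the labels outside it. Put $V=F_{S^c}$ and $\mu=\alpha(1-\eta)/\eta=\beta/\gamma$. The condition on the folds makes $V$ strongly convex on $\mathcal F$ and makes $V(f)-\frac\mu2\|f_S\|^2$ convex there. Let $g$ be the minimizer of $V$, so that $c_S=g_S$.

With conditional expectations, define
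$$\bar f=\mathbb E\hat f,\qquad A=\mathbb E\|(\hat f-\bar f)_S\|^2,\qquad B=\|(g-\bar f)_S\|^2.$$
Set $t=1/(4+4\gamma)$ and $h=\bar f+t(g-\bar f)\in\mathcal F$. Optimality of $\hat f$ gives
$$V(\hat f)+L_S(\hat f)+\tfrac\mu2\|(\hat f-h)_S\|^2\le V(h)+L_S(h).$$
The vector $h$ is fixed under the conditioning. Taking expectations and using Jensen's inequality,
$$V(\bar f)+\mathbb EL_S(\hat f)+\tfrac\mu2A\le V(h)+\mathcal E_S(h).$$
Convexity and optimality of $g$ give $V(h)\le V(\bar f)-t\mu B/2$. Inequality (1) and Jensen's inequality give $\mathcal E_S(h)\le2\mathbb E\mathcal E_S(\hat f)+\beta t^2B$. Since $\beta t^2\le t\mu/4$,
$$\tfrac{t\mu}4(A+B)\le\mathbb E\big[2\mathcal E_S(\hat f)-L_S(\hat f)\big].$$
Here $A+B=\mathbb E\|(c-\hat f)_S\|^2$. Remove the conditioning and sum over folds. The right side sums to at most $2\Omega_P$, so
$$\beta\,\mathbb E\|c-\hat f\|^2\le32\gamma(1+\gamma)\Omega_P.$$
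Finally, (1) gives $\mathbb E[\mathcal E_P(c)-L(\hat f)]\le2\Omega_P+\beta\mathbb E\|c-\hat f\|^2$. Substituting into (10) proves (a).

*Part (b).* Each refit has the same law as $\hat f$, so the first term of (10) equals $4\Omega_P$.

Let $\tilde y$ be an independent copy of $y$, and let $\hat f^S$ be the fit after $y_S$ is replaced by $\tilde y_S$. Adding the strong convexity inequalities for the two objectives gives
$$\alpha\|\hat f^S-\hat f\|^2\le\sum_{i\in S}\big[\ell(\hat f_i^S,y_i)-\ell(\hat f_i,y_i)+\ell(\hat f_i,\tilde y_i)-\ell(\hat f_i^S,\tilde y_i)\big].$$
By exchangeability of $y_S$ and $\tilde y_S$, for each fixed $S$,
$$\mathbb E\|\hat f^S-\hat f\|^2\le2\Omega_S/\alpha.\tag{11}$$

If $S$ is the fold containing $i$, write
$$c_i-\hat f_i=\big(\hat f_i^S-\hat f_i^{S\setminus i}\big)+\big(\hat f_i^{S\setminus i}-\hat f_i\big).$$
The first term has the law of $\hat f_i^{\{i\}}-\hat f_i$. Every $v\in\mathcal F-\mathcal F$ satisfies $v_i^2\le\lambda\|v\|^2$. By (11), the second moments of these terms sum to at most $2\lambda\Omega_P/\alpha$.

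For the second term, let $R$ contain each index independently with probability $1/K$. Then $S\setminus i$ has the law of $R$ given $i\notin R$. By (11), the second moments sum to at most
$$\frac{\mathbb E\|\hat f^R-\hat f\|^2}{1-1/K}\le\frac{2\Omega_P}{\alpha(K-1)}.$$
Hence $\beta\,\mathbb E\|c-\hat f\|^2\le4\kappa\big(\lambda+\frac1{K-1}\big)\Omega_P$. Substituting into (10) proves (b). ∎

### D.3 Proof of Theorem 1

*Upper bounds.* Theorem 5(b) with $K=\lceil\kappa\rceil+1$ gives $\mathsf C_0\le8+4\kappa\lambda$.

For $\mathsf C$, take $K=\lceil25\kappa\rceil$ and the partition of Lemma 3(a). Since $\lambda\le1/2$, we may take $\eta\le\min\{5/6,\ 2/K+2\lambda\}$. Then $\gamma\le1/2+12\kappa\lambda$, and Theorem 5(a) gives $\mathsf C\lesssim(1+\kappa\lambda)^2$. In both cases, $b$ is independent of $n$ and $\mathcal F$.

*Lower bounds.* Take $d$ cells of size $m=\lceil1/\lambda\rceil\le3/(2\lambda)$, and let $d\to\infty$. Here $\bar\lambda=1/m$. Since $U\ge0$ and $\delta\le1/2$, Theorem 3 gives
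$$\mathsf C\ge\mathsf C_0\ge\frac14\Big(1+\frac{\kappa-1}{2m}\Big)\ge\frac{1+\kappa\lambda}{12}.$$
This proves the lower bound for $\mathsf C_0$, and also that for $\mathsf C$ when $\kappa\lambda\le12$.

If $\kappa\lambda>12$, then $\kappa\ge8m$. Theorem 2 then gives
$$\mathsf C\ge\frac{\kappa^2}{2200\,m^2}\gtrsim(1+\kappa\lambda)^2.\qquad∎$$
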